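# The Stability Constant of Linear State Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrepancy-free guarantee of Kuznetsov and Mohri for state-space models assumes that a small average excess loss on $T$ observations forces a small excess loss at time $T+1$. We study the best constant in this assumption for a fixed linear state predictor of order $N$ with a correctly specified, scalar, linear readout. The constant is $T\kappa_T$, where $\sigma^2\kappa_T$ is also the minimax forecasting risk in Gaussian white noise with unrestricted weights. For every spectrum and all $T\ge CN$, we bound $\log(1+\kappa_T)$ above and below by one explicit measure of eigenvalue crowding. The bounds agree up to absolute factors, a constant rescaling of $T$, and an additive $O(N/T)$ that disappears when the eigenvalues lie on the unit circle. We then prove that roots of unity cannot crowd much. For an arbitrary set of $k$ known integer periods with sum $M$, it takes at most $M(\log k)^{1/2+o(1)}$ observations to bring the risk down to the noise level. Over $N\times N$ integer state matrices with bounded powers, the worst case is $N(\log N)^{1/2+o(1)}$, against $\Theta(N^2)$ for orthogonal matrices.

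## 1 Introduction

A forecaster is fitted on the past and evaluated on the next observation. For a non-stationary series these two errors can be very different. Kuznetsov and Mohri [2017] relate them in two ways for their Discriminative State-Space Models. The first adds a discrepancy term to the learning bound. The second, their Theorem 4, removes this term under a *stability of state trajectories* assumption, which converts an average excess loss $\epsilon$ into a next-step excess loss $r(\epsilon)$. Their main examples are trends, periodic signals and sums of these, with $r$ linear. The guarantee is then proportional to the slope of $r$.

We ask how small this slope can be for a given linear state predictor. The answer limits every forecasting algorithm, since the optimal slope also determines the minimax risk.

The question is equivalent to finding the least $L^2$ norm on the unit circle of a monic polynomial of degree $T$ with $N$ prescribed zeros. Earlier work describes the extreme configurations. For the supremum norm, Halász [1983] gives the upper bound $\exp(O(N^2/T))$ for any $N\le T$ zeros on the circle. Totik and Varjú [2007] and Andrievskii and Blatt [2010] show that well-separated zeros cost $1+\Theta(N/T)$. An excess of $n$ zeros on one arc costs $\exp(\Omega(n^2/T))$ [Erdős and Turán, 1950, Totik, 2012]. In signal estimation, Ostrovskii [2024] finds the worst-case order $N^2/T$ for the squared norm of a causal reproducing filter, and Zhang [2026] proves optimal frequency-independent extrapolation bounds. Conditioning bounds for Vandermonde matrices [Moitra, 2015, Batenkov et al., 2020] do depend on the spectrum. However, they diverge when frequencies collide, whereas the forecasting risk stays finite. For periodic mixtures, Tenneti and Vaidyanathan [2018] study the data length needed to identify the periods without noise.

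For a general spectrum, the bounds we know of leave a polynomial gap. With $\sqrt N$ groups of $\sqrt N$ nearby eigenvalues, for instance, they place the number of observations needed between $N$ and $N^2$. Our first result, Theorem 1, closes this gap for every spectrum in the closed unit disc. In this example, with well-spread groups, the answer is $N^{3/2}$.

Our second result, Theorem 2, concerns seasonal models. Their frequencies can be very close, so separation bounds give only a quadratic sample size. We show that a nearly linear sample size suffices for every set of periods, with no assumption on their spacing or common factors. The power of the logarithm in this bound is optimal.

Section 2 defines the stability constant and the crowding measure. Section 3 states the general bounds, and Section 4 applies them to structural time series models. Proofs are in Appendix A, except for the arithmetic estimates, which are in Appendix B.

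## 2 Preliminaries

Fix a real matrix $\mathbf A$ and an initial state $\mathbf s_1\ne0$. The state predictor is $\mathbf s\mapsto\mathbf{As}$, and the observation predictors are all maps $\mathbf s\mapsto\mathbf w\cdot\mathbf s$. Let
$$q(z)=\prod_{i=1}^N(z-\zeta_i)$$
be the monic polynomial of least degree with $q(\mathbf A)\mathbf s_1=0$. We call $N$ the *order* of the model. The trajectories $f(t)=\mathbf w\cdot\mathbf A^{t-1}\mathbf s_1$ form the space $V_q$ of solutions of the recurrence with characteristic polynomial $q$.

We observe $Y_t=f^*(t)+\xi_t$ for $t\le T$, where $f^*\in V_q$ and the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Under the squared loss, the conditional excess loss of $f$ at time $t$ is $(f(t)-f^*(t))^2$. Define
$$\kappa_T=\sup_{0\ne f\in V_q}\frac{|f(T+1)|^2}{\sum_{t=1}^T|f(t)|^2}\quad(T\ge N),\qquad T^*(q)=\min\{T:\kappa_T\le1\},\tag{1}$$
with $\kappa_T=\infty$ for $T<N$.

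Since $f-f^*$ ranges over $V_q$, Assumption 1 of Kuznetsov and Mohri [2017] holds with
$$r(\epsilon)=T\kappa_T\,\epsilon$$
and with no smaller function. Restricting $\mathbf w$ to a ball with the true parameter in its interior leaves the optimal slope unchanged, by homogeneity.

With $\mathbf w$ unrestricted, $\sigma^2\kappa_T$ is the minimax risk for estimating $f^*(T+1)$. This is a standard fact about Gaussian linear models. Least squares has this risk at every $f^*$, and the Bayes risks of increasingly wide Gaussian priors converge to it. Thus $T^*$ is the number of observations needed to forecast at the noise level.

We identify the unit circle with $\mathbb R/\mathbb Z$ through $e(\theta)=e^{2\pi i\theta}$. We write $|I|$ for the length of an arc and $|\theta-x|$ for circular distance. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

Each root $\zeta$ defines a probability measure $\omega_\zeta$ on the circle. If $|\zeta|=1$, it is the point mass at $\zeta$. If $|\zeta|<1$, it has the Poisson density
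$$P_\zeta(\theta)=\frac{1-|\zeta|^2}{|e(\theta)-\zeta|^2}.$$
If $|\zeta|>1$, we set $\omega_\zeta=\omega_{1/\bar\zeta}$. Let $\mu=\sum_i\omega_{\zeta_i}$, which has total mass $N$.

An arc $I$, possibly a single point, is *$\tau$-dense* if $\mu(I)\ge\max(1,\tau|I|)$. Let $m_\tau(x)$ be the largest mass of a $\tau$-dense arc containing $x$, or $0$ if there is none. The *crowding* of the spectrum is
$$E(\tau)=\int m_\tau\,d\mu.\tag{2}$$
It is nonincreasing in $\tau$ and at most $N^2$. When all roots lie on the circle, $E(\tau)\ge N$. In that case each root contributes the size of the largest group around it that has at least $\tau$ roots per unit length.

## 3 Theory

Our first result shows that crowding determines the stability constant. Let $h=\sum_i\log\max(1,|\zeta_i|)$, which vanishes unless the model is explosive.

**Theorem 1.** *For every $q$ and every $T\ge N$,*
$$\log(1+\kappa_T)\ge2h+c\,\frac{E(20T)}{T}.$$
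*If $T\ge CN$, then also*
$$\log(1+\kappa_T)\le2h+C\,\frac{E(cT)+N}{T}.$$
*If all roots lie on the unit circle, the term $N$ can be omitted.*

The roots may be repeated, damped, or clustered at many scales at once. For zeros on the circle, the lower bound adds the Erdős–Turán costs of all dense arcs. It does so for the $L^2$ norm, which is smaller than the supremum norm. The upper bound shows that there is no other obstruction.

**Corollary 1.** *If all roots of $q$ have modulus at most one, then*
$$T^*(q)\asymp\inf\{\tau\ge N:E(\tau)\le\tau\}.$$
*For any two such polynomials, $T^*(q_1q_2)\lesssim T^*(q_1)+T^*(q_2)$.*

Since $V_{q_1}+V_{q_2}\subseteq V_{q_1q_2}$, the second statement bounds the cost of combining two components, however their spectra interleave. We give three examples.

**Groups of frequencies.** Take $g$ points on the circle at mutual distances $\gtrsim1/g$. Place $n$ roots on the circle at, or sufficiently near, each point. Then $E(\tau)=gn^2$ for $Cgn\le\tau\le Cgn^2$, so $T^*\asymp gn^2$. The case $g=1$ includes polynomial trends.

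**Damped trends.** For $q(z)=(z-1+u)^N$ with $0<u\le1$, the density of $\mu$ is at most $2N/u$. An arc of length $u$ carries a constant fraction of its mass. Hence $T^*\asymp\min(N^2,N/u)$.

**Trajectory ensembles.** Kuznetsov and Mohri [2017] propose a slope equal to a radius of the states times the sum of the inverse mean squares of their coordinates. The derivation omits cross terms, which is justified for orthogonal coordinates but not in general. Let $\mathbf A$ consist of $N/2$ plane rotations through distinct angles sufficiently close to $\pi/2$, each started at $(1,0)$. The proposed slope is $O(N^2)$. However, $E(20T)\ge N^2/2$, so the true slope is at least $T(e^{cN^2/T}-1)$. This is exponential in $N$ when $T\asymp N$.

## 4 Structural Time Series Models

A seasonal model adds one periodic signal for each period in a finite set $D$ of positive integers. Put
$$k=|D|,\qquad M=\sum_{d\in D}d,\qquad F_D=\bigcup_{d\in D}\tfrac1d\mathbb Z/\mathbb Z.$$
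Sums of arbitrary signals with these periods form $V_{q_D}$, where $q_D$ has a simple root at $e(x)$ for each $x\in F_D$. This space contains the periodic example of Kuznetsov and Mohri [2017] for every choice of initial state.

**Theorem 2.** *Let $D$ be any finite set of periods, and let $q$ be a divisor of $q_D$ of degree $N\ge1$. For $T\ge CM$,*
$$\frac NT\lesssim\log(1+\kappa_T)\lesssim\frac NT+\Big(\frac MT\Big)^2\log(3k)\;e^{\sqrt{\log(T/M)}}.$$
*In particular,*
$$T^*(q)\lesssim M\sqrt{\log(3k)}\;e^{\sqrt{\log\log(3k)}}.$$

By Corollary 1, adding a polynomial trend of degree less than $n$ increases this bound by $O(n^2)$, up to a constant factor. The theorem also bounds the slope in the stability assumption when the periods are learned. Indeed, the difference of two models with period sets $D$ and $D'$ is a model with period set $D\cup D'$.

The proof has two parts. A determinant argument gives $E(40M)\lesssim M\log(3k)$, which alone would yield $T^*\lesssim M\log(3k)$. The main step, Lemma 6, shows that raising the density threshold by a factor $\lambda$ reduces this bound on nontrivial crowding by $\lambda^{1-o(1)}$. Multiplying a cluster by a prime spreads it out. If there are too many clusters, images under different primes overlap, and each overlap comes from a much tighter cluster.

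A direct count shows that the power of the logarithm cannot be lowered.

**Proposition 1.** *Let $2\le k\le P$ and $D=\{P-k+1,\dots,P\}$. For $q=q_D$ and $M\le T\le cP^2$,*
$$\log(1+\kappa_T)\gtrsim(M/T)^2\log k.$$

Because Theorem 2 allows arbitrary periods, it covers all bounded integer dynamics.

**Corollary 2.** *The maximum of $T^*$ over all $N\times N$ integer matrices with bounded powers, and all initial states, is $N(\log N)^{1/2+o(1)}$ as $N\to\infty$.*

For orthogonal matrices the corresponding maximum is $\Theta(N^2)$, by $E\le N^2$ and the last example of Section 3.

## 5 Conclusion

For correctly specified linear state predictors with scalar output, eigenvalue crowding governs both the best stability constant and the minimax forecasting risk. It determines the sample size up to an absolute factor for every non-explosive spectrum. For seasonal and bounded integer models it gives nearly linear sample sizes, with logarithmic exponent $1/2$ in the worst case. We do not know whether the factor $e^{\sqrt{\log(T/M)}}$ in Theorem 2 can be removed. Our minimax lower bounds use unrestricted weights, and a bound on the weights can lower the risk.

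## A Proofs

Several tools below are classical. Telescoping Gram determinants is standard in regression [Lai and Wei, 1982]. Testing $\log|Q|$ against a smooth function is the usual route to the Erdős–Turán inequality [Soundararajan, 2019]. Lemma 3 uses an $L^2$ form of Bernstein's inequality for rational functions [cf. Borwein and Erdélyi, 1996], and Lemma 4 is a stopping-time construction of the kind found in Garnett [1981]. Sums of squared lengths of dense intervals also appear in Beurling and Malliavin [1967].

We allow complex $q$ and complex sequences in (1). For real $q$ this does not change $\kappa_T$, as one sees by separating real and imaginary parts. Write $\|Q\|^2=\int|Q(e(\theta))|^2d\theta$. Let $G_T$ be the Gram matrix of a fixed basis of $V_q$ on $\{1,\dots,T\}$.

**Lemma 1.** *For $T\ge N$,*
$$1+\kappa_T=\min\{\|Q\|^2:Q\text{ monic of degree }T,\ q\mid Q\}=\frac{\det G_{T+1}}{\det G_T}.$$
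*The sequence $\kappa_T$ is nonincreasing.*

*Proof.* The polynomial $z^T-\sum_{t\le T}b_tz^{t-1}$ is divisible by $q$ exactly when $f(T+1)=\sum_tb_tf(t)$ on $V_q$. The least value of $\sum|b_t|^2$ is the squared norm of this functional, namely $\kappa_T$. Next, $G_T$ is invertible because the first $N$ values determine $f$. We have $G_{T+1}=G_T+vv^*$ with $v^*G_T^{-1}v=\kappa_T$, which gives the second identity. Multiplying $Q$ by $z$ proves monotonicity. $\square$

On the circle, $|z-\zeta|=|\zeta|\,|z-1/\bar\zeta|$. Reflecting the exterior roots into the disc therefore divides $1+\kappa_T$ by exactly $e^{2h}$ and preserves $\mu$. From now on we assume $|\zeta_i|\le1$.

Disjoint $\tau$-dense arcs satisfy
$$\sum_I\mu(I)^2\le E(\tau),\tag{3}$$
since $m_\tau\ge\mu(I)$ on $I$. The next lemma is a converse. We write $sI$ for the concentric arc of length $s|I|$.

**Lemma 2.** *Let $\tau\ge20N$ and $b\ge1$. There are finitely many closed arcs $I$, with $\mu(I)=\tau|I|\ge b$ and with the arcs $2I$ disjoint, such that*
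$$\int_{\{m_\tau\ge b\}}m_\tau\,d\mu\le20\sum_I\mu(I)^2.$$

*Proof.* Dense arcs have length at most $1/20$. For $x$ with $m_\tau(x)\ge b$, let $I_x$ be a longest closed dense arc containing $x$. It exists by compactness and upper semicontinuity of mass. A dense arc of mass $m$ can be extended to length $m/\tau$ and remains dense. Hence $m_\tau(x)=\mu(I_x)=\tau|I_x|$. Maximality also gives $\mu(10I_x)\le10\tau|I_x|$.

Choose arcs $I_x$ successively. At each step, consider those whose doubles miss the doubles already chosen, and take one whose length is at least half the supremum. The process ends because all lengths are at least $1/\tau$. Each $2I_x$ meets $2I$ for some chosen $I$ with $|I_x|\le2|I|$, so $x\in10I$. The integral is therefore at most $\sum_I2\tau|I|\,\mu(10I)\le20\sum_I\mu(I)^2$. $\square$

*Proof of the lower bound in Theorem 1.* Let $Q$ be a minimizer in Lemma 1. All its zeros lie in the closed disc, since reflection would otherwise reduce its norm. Thus $v(\theta)=\log|Q(e(\theta))|^2$ has integral zero.

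For smooth real $\phi$, define
$$\mathcal D\phi(\theta)=\sum_n|n|\hat\phi(n)e(n\theta)=\int_{-1/2}^{1/2}\frac{2\phi(\theta)-\phi(\theta+s)-\phi(\theta-s)}{4\sin^2\pi s}\,ds.\tag{4}$$
For $|\zeta|\le1$, the expansion $\log|e(\theta)-\zeta|^2=-2\operatorname{Re}\sum_{n\ge1}\zeta^ne(-n\theta)/n$ gives
$$-\int\log|e(\theta)-\zeta|^2\,\mathcal D\phi(\theta)\,d\theta=\int\phi\,d\omega_\zeta-\int\phi.$$
Suppose $\phi\ge0$ and $\mathcal D\phi\le1$. Then $w=1-\mathcal D\phi$ is a probability density. Jensen's inequality gives $\log\int e^v\ge\int vw-\int w\log w$, and $\int w\log w\le\int(w-1)^2$. Summing the preceding identity over the $T$ zeros of $Q$, we obtain
$$\log(1+\kappa_T)\ge\int\phi\,d\mu-T\int\phi-\int(\mathcal D\phi)^2.\tag{5}$$

Take the arcs of Lemma 2 with $\tau=20T$ and $b=1$. Fix a smooth $\psi$ with $1_{[-1/2,1/2]}\le\psi\le1_{[-1,1]}$. For an arc $I$ with center $x_I$, put $\phi_I(\theta)=\varepsilon|I|\psi((\theta-x_I)/|I|)$, and let $\phi=\sum_I\phi_I$.

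The second differences of $\phi_I$ are $O(\varepsilon\min(|I|,s^2/|I|))$, so (4) gives $\mathcal D\phi_I\le C\varepsilon$ everywhere. It also gives $\mathcal D\phi_I\le0$ outside $2I$. The doubles are disjoint, so $\mathcal D\phi\le1$ for a small absolute $\varepsilon$.

Put $\Delta=\sum_I|I|\mu(I)$. Then
$$\int\phi\,d\mu\ge\varepsilon\Delta,\qquad T\int\phi\le\frac{\varepsilon\Delta}{10},\qquad\int(\mathcal D\phi)^2=\frac1{4\pi^2}\int(\phi')^2\le C\varepsilon^2\sum_I|I|\le C\varepsilon^2\Delta.$$
For small $\varepsilon$, the right side of (5) is at least $\varepsilon\Delta/2$. Lemma 2 gives $\Delta\ge E(\tau)/(20\tau)$. $\square$

For the upper bound we move the roots radially into the disc. Call $y=1-|a|$ the *depth* of $a=|a|e(x)$. For $0<y\le1$,
$$P_a(\theta)\asymp\frac y{(y+|\theta-x|)^2}.\tag{6}$$

**Lemma 3.** *Let $a_i$ lie on the segment $[0,\zeta_i]$, with $|a_i|<1$. Suppose $U=\sum_iP_{a_i}\le T/4$ everywhere. Then*
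$$\log(1+\kappa_T)\le2\sum_i(|\zeta_i|-|a_i|)+2N/T.$$

*Proof.* Note that $N=\int U\le T/4$. Let $\tilde q=\prod(z-a_i)$, with associated quantities $\tilde\kappa_t$ and $\tilde G_t$. On the circle,
$$\frac{|z-\zeta_i|}{|z-a_i|}\le\frac{1+|\zeta_i|}{1+|a_i|}\le e^{|\zeta_i|-|a_i|}.$$
Multiplying the minimizer for $\tilde q$ by $q/\tilde q$ gives an admissible polynomial for $q$. It remains to show that $\log(1+\tilde\kappa_T)\le2N/T$.

For $f\in V_{\tilde q}$, the function $g(z)=\sum_{t\ge0}f(t+1)z^t$ equals $S(z)/\prod(1-a_iz)$ with $\deg S<N$. Let $B(z)=\prod(z-\bar a_i)/(1-a_iz)$. On the circle,
$$g^\sharp:=B\bar z\bar g=\frac{z^{N-1}\overline{S}}{\prod(1-a_iz)},$$
so $g^\sharp$ has no negative Fourier coefficients. Also $|B|=1$ and $(2\pi i)^{-1}\partial_\theta B/B=U(-\theta)$. The product rule gives
$$0\le\sum_tt|\widehat{g^\sharp}(t)|^2=\frac1{2\pi i}\int\overline{g^\sharp}\,\partial_\theta g^\sharp=\int(U(-\theta)-1)|g|^2-\sum_tt|\hat g(t)|^2.$$
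Hence $\sum_tt|f(t+1)|^2\le(T/4)\sum_t|f(t+1)|^2$. At least half the energy of $f$ therefore lies in its first $T_0=\lceil T/2\rceil$ values. Thus $\tilde G_{T+1}\preceq2\tilde G_{T_0}$, and Lemma 1 yields
$$(1+\tilde\kappa_T)^{T/2}\le\prod_{t=T_0}^T(1+\tilde\kappa_t)\le2^N.\qquad\square$$

**Lemma 4.** *For $\tau\ge2N$, there are $a_i\in[0,\zeta_i]$ with $|a_i|<1$ such that*
$$\sup_\theta\sum_iP_{a_i}(\theta)\lesssim\tau,\qquad\sum_i(|\zeta_i|-|a_i|)\lesssim\frac{E(\tau)+N}\tau.$$

*Proof.* Examine half-open dyadic arcs in decreasing order of length, skipping those inside an arc already selected. When $J$ is selected, each root with argument in $J$ and depth less than $|J|$ is moved radially to depth $|J|$. Let $n_J$ be the number of these roots. Let $U_J$ be the sum of $P_{a_i}$ over the roots moved by selected arcs longer than $J$. With a constant $K$ to be fixed, select $J$ if one of the following holds:

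1. $|J|\le1/\tau$;
2. $\mu(J)>\tau|J|$;
3. $\int_JU_J>K\tau|J|$.

The *type* of $J$ is the first condition it satisfies. Unmoved roots keep $a_i=\zeta_i$.

The whole circle is not selected, and the selected arcs form a finite partition. Each root moved by $J$ has $\omega_{\zeta_i}(J)\gtrsim1$, by (6). The parent of $J$ was not selected, so
$$n_J\le C_1\mu(J)\le2C_1\tau|J|.\tag{7}$$
Set $K=4C_1$.

*Total displacement.* It is at most $H=\sum_Jn_J|J|$. Type 1 arcs contribute at most $N/\tau$. Type 2 arcs are $\tau$-dense, so by (3) and (7) they contribute at most $C_1E(\tau)/\tau$. A type 3 arc satisfies
$$n_J|J|\le2C_1\tau|J|^2\le\tfrac12|J|\int_JU_J\le\tfrac12\sum_{i\text{ moved}}y_i\int_JP_{a_i},$$
where $y_i$ is the depth of $a_i$. The arcs are disjoint and $\sum_{i\text{ moved}}y_i=H$, so type 3 contributes at most $H/2$. Hence $H\lesssim(E(\tau)+N)/\tau$.

*Uniform bound.* Fix $\theta$, and let $x_i$ be the argument of $a_i$, chosen arbitrarily if $a_i=0$. Choose $j$ minimizing $y_j+|\theta-x_j|$. The selected arc containing $x_j$ has length at most $y_j$. Its parent $L$ was examined and not selected, and $|L|\le2y_j$. For $\theta'\in L$ and every $i$,
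$$y_i+|\theta'-x_i|\le y_i+|\theta-x_i|+|\theta-x_j|+2y_j\le3(y_i+|\theta-x_i|).$$
By (6), $\sum_iP_{a_i}(\theta)\lesssim|L|^{-1}\sum_i\int_LP_{a_i}$.

In the last sum, unmoved roots contribute at most $\mu(L)\le\tau|L|$. Roots moved by arcs longer than $L$ contribute at most $K\tau|L|$. The remaining roots have depth at most $|L|$. By (7), each dyadic arc $L'$ of length $|L|$ contains $O(\tau|L|)$ of them. By (6), each contributes $O((1+\operatorname{dist}(L,L')/|L|)^{-2})$. Summing over $L'$ gives $O(\tau|L|)$. $\square$

*Proof of the upper bound in Theorem 1.* Apply Lemma 4 with $\tau=cT$, where $c$ is small enough that the Poisson sum is at most $T/4$. Then apply Lemma 3. If all roots lie on the circle, $N\le E(cT)$. $\square$

*Proof of Corollary 1.* Let $\tau^*$ be the infimum in the statement. For $\tau>\tau^*$ we have $E(\tau)\le\tau^*$, so the upper bound of Theorem 1 gives $T^*\lesssim\tau^*$. The lower bound gives $E(20T^*)\lesssim T^*$. Since $E$ is nonincreasing and $T^*\ge N$, it follows that $\tau^*\lesssim T^*$.

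For a product, $\mu=\mu_1+\mu_2$. Put $\tau=20(\tau_1^*+\tau_2^*)$ and apply Lemma 2 at density $2\tau$ with $b=1$. Arcs of mass less than $2$ contribute at most $2(N_1+N_2)$ to the sum of squared masses. Every other arc is $\tau$-dense for a measure $\mu_i$ carrying at least half its mass. By (3),
$$E(2\tau)\lesssim N_1+N_2+E_1(\tau)+E_2(\tau)\lesssim\tau.$$
The first statement now gives $T^*(q_1q_2)\lesssim\tau$. $\square$

## B Crowding of Roots of Unity

In this appendix $F=F_D$, and $\mu$ is counting measure on $F$. If $x\in F$, then $F$ contains every element of $\mathbb Q/\mathbb Z$ whose order divides that of $x$.

A *$\tau$-cluster* is a set $S\subseteq F$ of at least two points lying in an arc of length at most $|S|/\tau$. Define
$$m^\circ_\tau=m_\tau1_{\{m_\tau\ge2\}},\qquad E^\circ(\tau)=\sum_{x\in F}m_\tau^\circ(x).$$
We use two simple counts. First, for $\tau\ge20M$,
$$\#\{(x,x'):x\ne x'\text{ lie in a common }\tau\text{-cluster}\}\le2E^\circ(\tau).\tag{8}$$
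Indeed, all partners of $x$ lie in two dense arcs, those reaching its farthest partner on each side. Second,
$$\#\{(x,x')\in F^2:0<|x-x'|\le\delta\}\le2M^2\delta.\tag{9}$$
For periods $d,d'$, each multiple of $1/\operatorname{lcm}(d,d')$ occurs $\gcd(d,d')$ times as a difference. These two periods therefore contribute at most $2\delta dd'$ pairs.

**Lemma 5.** *For $q_D$, we have $1+\kappa_{2M}\le3k$ and $E(40M)\lesssim M\log(3k)$.*

*Proof.* Choose a basis of $V_{q_D}$ among the indicators of residue classes modulo $d\in D$. The matrix $G_{|F|}$ is integral and positive definite, so its determinant is at least one. Hadamard's inequality and concavity of the logarithm give
$$\det G_{2M+1}\le\prod_{d\in D}(3M/d)^d\le(3k)^M.$$
Since $|F|\le M$, Lemma 1 yields $(1+\kappa_{2M})^M\le(3k)^M$. The lower bound of Theorem 1 gives the second claim. $\square$

The next lemma is the main arithmetic step. Averaging over prime dilations is in the spirit of Dobrowolski [1979]. Splitting an extremal configuration by $p$-adic valuation is in the spirit of Koukoulopoulos and Maynard [2020]. We use no result from either paper.

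**Lemma 6.** *Let $\tau_0=40M$. For every $\lambda\ge1$,*
$$E^\circ(\lambda\tau_0)\lesssim\big(E^\circ(\tau_0)+M\big)\,\frac{e^{\sqrt{\log\lambda}}}\lambda.$$

*Proof.* The function $\lambda\mapsto\lambda e^{-\sqrt{\log\lambda}}E^\circ(\lambda\tau_0)$ is bounded on $[1,\infty)$, since it vanishes for large $\lambda$. Choose $\lambda$ at which it is at least half its supremum. It suffices to prove the bound at this $\lambda$. Put
$$\tau=\lambda\tau_0,\quad E_*=E^\circ(\tau),\quad L=\log\lambda,\quad J=\sqrt\lambda,\quad\eta=e^{-\sqrt L/256}.$$

If $\lambda$ is bounded by an absolute constant, monotonicity proves the claim. By (9), points with $2\le m_\tau<16$ contribute $O(M^2/\tau)=O(M/\lambda)$ to $E_*$. If this is at least half of $E_*$, we are again done. Otherwise, Lemma 2 provides a family $\mathcal S$ of disjoint $\tau$-clusters, each of size at least $16$, with
$$\sum_{S\in\mathcal S}|S|^2\gtrsim E_*>0.$$
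We show that this is impossible when $\lambda$ exceeds a large absolute constant.

By the choice of $\lambda$, for all $s\ge-L$,
$$E^\circ(e^s\tau)\le2\exp\big(-s+\sqrt{L+s}-\sqrt L\big)E_*.$$
In particular, $E^\circ(\tau/4)\lesssim E_*$. For $0\le s\le L$ we have $\sqrt{L-s}\le\sqrt L-s/(2\sqrt L)$ and $\sqrt{L+s}+\sqrt{L-s}\le2\sqrt L-s^2/(4L^{3/2})$. Consequently, for $\lambda^{1/8}\le v\le\lambda$,
$$E^\circ(\tau/v)\lesssim\eta vE_*,\tag{10}$$
$$E^\circ(\tau/v)\,E^\circ(v\tau/1024)\lesssim\eta E_*^2.\tag{11}$$
We will contradict (11).

The *class* of $S\in\mathcal S$ is the power of two $r$ with $r\le|S|<2r$. Thus $16\le r\le M$, and $S$ lies in an arc of length less than $2r/\tau$. We use the primes $p\in[J,2J]$. By Chebyshev's estimate, their number $\nu$ satisfies $\nu\gtrsim J/L$. All arcs below have length at most $8Jr/\tau<1/2$.

Write $x_p$ for the $p$-primary component of $x\in\mathbb Q/\mathbb Z$. The *level* of $x$ at $p$ is the integer $a$ such that $x_p$ has order $p^a$. For a given $p$, let $H_a=p^{-a}\mathbb Z/\mathbb Z$, and let $H_a^*$ be its set of elements of order exactly $p^a$.

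Define a Markov kernel $K_p$ on $F$ by sending a point $x$ of level $a$ to $px+u$, with $u$ uniform in $H_a^*$. This multiplies the components at other primes by the unit $p$ and makes the $p$-component uniform in $H_a^*$. Hence $K_p$ preserves orders and is doubly stochastic.

**Step 1: most clusters have a dominant level.** Fix $p$. Call $S\in\mathcal S$ *mixed* if no level is shared by at least half its points. We claim that
$$\sum_{S\text{ mixed}}|S|^2\lesssim\sqrt\eta\,E_*.\tag{12}$$

For mixed $S$, let $a(S)$ be the least $a$ such that at least a quarter of its points have level at most $a$. Call these points *low* and the others *high*. At least a quarter are high. Every translate of the high part by an element of $H_{a(S)+1}$ lies in $F$ and is a $(\tau/4)$-cluster. If $S$ has class $r$, then
$$2r/\tau<p^{-a(S)-1}.\tag{13}$$
Otherwise, every closed arc of length $4r/\tau$ would contain such a translate. Averaging would give $|F|\ge\tau/16$, which is false.

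Let $Z_r$ be the set of high points of mixed clusters of class $r$. To $z\in Z_r$, with cluster $S(z)$, attach the coset $z+H_{a(S(z))+1}$. These cosets are nested or disjoint. Let $\mathcal B_r$ be the maximal ones. On each of them $m^\circ_{\tau/4}\ge r/4$. Summing a geometric series at each point gives
$$\sum_r\sum_{B\in\mathcal B_r}r|B|\le8E^\circ(\tau/4)\lesssim E_*.\tag{14}$$

Fix $B=z_0+H_{a+1}\in\mathcal B_r$, where $a=a(S(z_0))$, and put $t_B=|B\cap Z_r|$. By (13), these $t_B$ points belong to different clusters. Let $X_B$ be the union of the low parts of those clusters. Then $|X_B|\ge t_Br/4$. By maximality of $B$, all points of $X_B$ have level at most $a$.

It follows that $K_p$ sends $X_B$ into the $p^a$ arcs of radius $2pr/\tau$ centered at the points of $pz_0+H_a$. Each such arc $A$ contains a translate, by an element of $H_a$, of $p$ times the high part of $S(z_0)$. These points lie in $F$ and are distinct by (13). Hence $\mu(A)\ge r/4$, and $A$ is $\tau'$-dense for $\tau'=\tau/(32J)$.

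Place unit mass on each point of $X_B$ and apply $K_p$. Assign each image point to one arc containing it, and let $w_A$ be the mass assigned to $A$. Double stochasticity gives $w_A\le\mu(A)$. With $R(x)=\sum_yK_p(x,y)m^\circ_{\tau'}(y)$, we get
$$\sum_{x\in X_B}R(x)\ge\sum_Aw_A\mu(A)\ge\sum_Aw_A^2\ge\frac{|X_B|^2}{p^a}\ge\frac{p\,r^2t_B^2}{16|B|}.$$
A low point of class $r$ lies in at most $2r$ sets $X_B$. Also $\sum_xR(x)=E^\circ(\tau')$. Dividing by $r$, summing, and using (10), we obtain
$$\sum_r\sum_{B\in\mathcal B_r}\frac{r\,t_B^2}{|B|}\le\frac{32E^\circ(\tau')}p\lesssim\eta E_*.\tag{15}$$
The left side of (12) is at most $8\sum_r\sum_Br\,t_B$. Cauchy–Schwarz with (14) and (15) proves (12).

**Step 2: dilating the clusters.** For each class $r$, partition the circle into half-open *cells* of length between $4Jr/\tau$ and $8Jr/\tau$.

For each $p$ and each cluster $S$ that is not mixed at $p$, choose $S_p\subseteq S$ of size at least $|S|/2$ with a common level $a$. For $u\in H_a^*$, the set $pS_p+u\subseteq F$ has $|S_p|$ points and meets at most two cells of the class $r$ of $S$. Let $Y$ be its larger part, and assign $Y$ to that cell. Give $Y$ the weight $w(Y)=1/|H_a^*|$. The sets $Y$ are indexed by $(p,S,u)$ and satisfy $4\le r/4\le|Y|<2r$.

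The clusters are disjoint and $K_p$ is doubly stochastic. Thus, for each $p$ and each $y\in F$,
$$\sum_{Y\ni y,\ Y\text{ built from }p}w(Y)\le1.\tag{16}$$
By (12), for large $\lambda$,
$$W:=\sum_Yw(Y)|Y|^2\gtrsim\nu E_*.$$

Consider a cell $\Gamma$ of class $r$ to which some $Y$ is assigned. Let $\rho\ge1/4$ be the integer power of two with $\rho r\le\mu(\Gamma)<2\rho r$. The cell is $\rho\tau/(8J)$-dense.

If $\rho\ge\sqrt J$, then $|Y|\le2m^\circ_{\tau/(8\sqrt J)}(y)/\sqrt J$ for every $y\in Y$. By (16) and (10), all such cells together contribute at most
$$2\nu E^\circ\big(\tau/(8\sqrt J)\big)/\sqrt J\lesssim\eta\nu E_*$$
to $W$. There are $O(L)$ remaining values of $\rho$. Fix one whose cells contribute $W_\rho\gtrsim\nu E_*/L$, and keep only those cells.

Put $v=8J/\rho$, so that $\lambda^{1/8}\le v\le32J\le\lambda$. The retained cells are $(\tau/v)$-dense, and each point lies in at most one cell of each class. Summing a geometric series at each point gives
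$$\Sigma:=\sum_\Gamma\mu(\Gamma)^2\le4E^\circ(\tau/v)\lesssim\eta JE_*.\tag{17}$$
Since $W_\rho\gtrsim JE_*/L^2$ and $\eta L^2\to0$, we have $W_\rho\ge8\Sigma$ for large $\lambda$.

**Step 3: images under different primes overlap.** Write $n^{(2)}=n(n-1)$. For a retained cell $\Gamma$, let $w_\Gamma=\sum w(Y)$ and $W_\Gamma=\sum w(Y)|Y|^2$, where the sums run over the sets assigned to it. Cauchy–Schwarz over ordered pairs of distinct points of $\Gamma\cap F$ gives
$$\sum_{Y,Y'}w(Y)w(Y')\,|Y\cap Y'|^{(2)}\ge\frac{\big(\sum_Yw(Y)|Y|^{(2)}\big)^2}{\mu(\Gamma)^2}\ge\frac{W_\Gamma^2}{2\mu(\Gamma)^2}.$$
We have $W_\Gamma\ge w_\Gamma r^2/16$ and $\mu(\Gamma)<2\rho r$. Terms with $|Y\cap Y'|\le r/(64\rho)$ therefore contribute at most $W_\Gamma^2/(4\mu(\Gamma)^2)$. By (16), terms in which $Y$ and $Y'$ come from the same prime contribute at most $W_\Gamma$.

Let $X$ be the sum of all other terms, over all retained cells. Cauchy–Schwarz over the cells, followed by (17), yields
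$$X\ge\frac{W_\rho^2}{4\Sigma}-W_\rho\ge\frac{W_\rho^2}{8\Sigma}\gtrsim\frac{\nu^2E_*^2}{L^2\,E^\circ(\tau/v)}.\tag{18}$$

**Step 4: overlaps produce tighter clusters.** Consider a nonzero term of $X$, with $Y$ indexed by $(p,S,u)$ and $Y'$ by $(p',S',u')$, where $p\ne p'$. Each $y\in Y\cap Y'$ can be written uniquely as
$$y=px+u=p'x'+u',\qquad x\in S_p,\quad x'\in S'_{p'}.$$
Define $z=z(y)\in\mathbb Q/\mathbb Z$ by its primary components:
$$z_p=x_p/p',\qquad z_{p'}=x'_{p'}/p,\qquad z_\ell=y_\ell/(pp')\quad(\ell\ne p,p').$$
Each division is by a unit in the relevant component. Thus $z$ has the same order as $y$, and $z\in F$.

Let $y_1,y_2\in Y\cap Y'$ differ by the rational number $\delta$, measured inside their cell. The clusters $S,S'$ are so short that their dilations do not wrap around the circle. Hence $x_1-x_2=\delta/p$ and $x_1'-x_2'=\delta/p'$ modulo one. The element $t=\delta/(pp')\bmod1$ therefore satisfies
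$$p't=x_1-x_2,\qquad pt=x_1'-x_2',\qquad pp't=y_1-y_2.$$
Comparing primary components gives $z(y_1)-z(y_2)=t$.

So $z(Y\cap Y')$ has $|Y\cap Y'|\ge\max(2,r/(64\rho))$ points and lies in an arc of length at most $2r/(J\tau)$. Since $J/(128\rho)=v/1024$, it is a $(v\tau/1024)$-cluster.

It remains to bound how often a pair is produced. Fix $p,p'$ and an ordered pair $(z_1,z_2)$. The point $z_1$ determines the two levels, and hence the weights $w(Y)$ and $w(Y')$. There are exactly $1/(w(Y)w(Y'))$ choices of $(u,u')$. Given such a choice, we recover $y_i=pp'z_i+u+u'$. We then recover $x_1$ from $(x_1)_p=p'(z_1)_p$ and $(x_1)_\ell=(y_1)_\ell/p$ for $\ell\ne p$, and $x_1'$ in the same way. These points determine $S$ and $S'$, because the clusters are disjoint.

Thus $(z_1,z_2)$ receives total weight at most one from each ordered pair of primes. By (8),
$$X\le2\nu^2E^\circ(v\tau/1024).$$
Together with (18), this gives $E^\circ(\tau/v)E^\circ(v\tau/1024)\gtrsim E_*^2/L^2$. Since $\eta L^2\to0$, this contradicts (11) for large $\lambda$. $\square$

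*Proof of Theorem 2.* The lower bound follows from Theorem 1, since the crowding of $q$ is at least $N$. The frequencies of $q$ form a subset of $F$, so its crowding at density $\tau$ is at most $N+E^\circ(\tau)$. Apply Theorem 1, then Lemmas 5 and 6 with $\lambda=cT/(40M)$. This proves the upper bound.

For the last statement, put $\ell=\log(3k)$ and suppose $T/M\asymp K\sqrt\ell\,e^{\sqrt{\log\ell}}$. Then $\sqrt{\log(T/M)}\le\sqrt{\log(CK)}+\sqrt{\log\ell}$. The upper bound is therefore $O(K^{-1}+K^{-2}e^{\sqrt{\log(CK)}})$. This is at most $\log2$ for a large absolute $K$. $\square$

*Proof of Proposition 1.* Assume $T\le P^2/80$. Put $\tau=20T$ and $A=\lfloor P^2/(4\tau)\rfloor\ge1$. Since $kP/2\le M\le T$, we have $Ak\le P/40$. In particular, every $d\in D$ exceeds $P/2$.

For $1\le n\le k/2$, for $0\le b<n$ coprime to $n$, and for $1\le a\le A$, define
$$S(n,b,a)=\Big\{\frac bn+\frac a{nd}:d\in D,\ n\mid bd+a\Big\}\subseteq F.$$
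This set has at least $\lfloor k/n\rfloor\ge\max(2,k/(2n))$ points. Consecutive points are at distance $a/(d(d+n))\le1/\tau$, so it is a $\tau$-cluster.

These clusters are disjoint. Write one of their points as $j/d$, with $jn-bd=a$. Since $\gcd(j,d)$ divides $a$, the order of this point is at least $d/A>k$. The order thus divides only one element of $D$, and the point determines $d$. If it also lies in $S(n',b',a')$, then $an'-a'n=d(b'n-bn')$. The left side has absolute value less than $d$, so both sides vanish. Hence $(n,b,a)=(n',b',a')$.

With $\varphi$ denoting Euler's function, we conclude that
$$E(\tau)\ge A\sum_{n\le k/2}\varphi(n)\frac{k^2}{4n^2}\gtrsim Ak^2\log k\gtrsim\frac{M^2\log k}T.$$
Theorem 1 completes the proof. $\square$

*Proof of Corollary 2.* Let $\mathbf A$ be an $N\times N$ integer matrix with bounded powers. By Kronecker's theorem, its nonzero eigenvalues are roots of unity. Boundedness makes them simple roots of its minimal polynomial. That polynomial is therefore $z^mq_1$, where $q_1$ is a product of distinct cyclotomic polynomials $\Phi_d$, $d\in D$, and $m+\sum_{d\in D}\varphi(d)\le N$.

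If $D$ is empty, then $T^*\le N$. Otherwise, Lemma 1 gives $T^*\le m+T^*(q_1)$ for every initial state. The standard bound $d\lesssim\varphi(d)\log\log(10\varphi(d))$ gives $M\lesssim N\log\log(10N)$, and $k\le N$. Theorem 2 now yields $T^*\le N(\log N)^{1/2+o(1)}$.

Conversely, let $k=\lfloor N^{1/3}\rfloor$ and $P=k^2$. Take a permutation matrix with one cycle of each length $P-k+1,\dots,P$, padded with fixed points. Start with one unit entry in each of these cycles. Then $q=q_D$ and $M\asymp N$. For a small absolute $c'$ and large $N$, Proposition 1 applies at $T=\lfloor c'M\sqrt{\log k}\rfloor$ and gives $\kappa_T>1$. Hence $T^*\gtrsim N\sqrt{\log N}$. $\square$
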